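# Limits of Exponential Tracking for the Kuramoto–Sivashinsky Equation with Delayed Low-Mode Actuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential tracking is studied for the zero-mean, $L$-periodic Kuramoto–Sivashinsky equation with a delayed input acting on the first $N$ Fourier wavenumbers. The overshoot must vanish with the initial error, but need not be linear in it. For every $\varepsilon>0$ and all sufficiently small $N/L$, the global attractor is shown to contain a roll equilibrium at which no rate above $(12+\varepsilon)(2\pi N/L)^2+26/L$ is achievable, whatever the controller and the size of its input. The constant $12$ improves to $3$ when the input must obey the same decay bound. Tracking the whole attractor at a fixed rate therefore requires a number of modes at least proportional to $L$.

The zero reference behaves differently. For every $N\ge1$, every known constant delay, and every rate $\omega>0$, it is globally stabilizable with a Hölder overshoot. The optimal exponent is exactly $1/\max\{1,\lceil k_\omega/N\rceil\}$, where $k_\omega$ counts the wavenumbers whose free decay rate is below $\omega$. Finally, half of the modes required by an existing predictor design suffice to track the whole attractor with any exponent below $1/2$. The controllers constructed are sampled, use the full state, and may be discontinuous.

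## 1. Introduction

The Kuramoto–Sivashinsky (KS) equation on a circle of length $L$ has about $L/2\pi$ unstable wavenumbers, which its convection term couples to one another. Linear control designs treat this coupling as a perturbation. It can also transmit a control action to modes that are not actuated, so the number of unstable modes need not measure the amount of actuation required.

Stabilization to time-dependent trajectories through sufficiently many actuators was established for the Navier–Stokes equations in [3] and for the KS equation in [19]. Input delays can be compensated by prediction [16], as was done for the linear KS equation in [14]. Cissé [6] combined the two problems. If the input acts on the first $N$ wavenumbers, and the dissipation of the next one exceeds a bound for the gradients on the attractor, then a predictor feedback tracks every attractor trajectory with an estimate
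$$\|X(t)\|\le Me^{-\omega t}\|X(0)\|.$$
Here $X$ consists of the tracking error and the contents of the delay line. That work also imposes the minimal requirement that every nondecaying Fourier mode be actuated.

For an estimate linear in $\|X(0)\|$, this requirement follows by linearization at zero. Spectral tests of the same type govern the number of inputs in [2, 5]. They give no information once the overshoot may be nonlinear. Indeed, the Agrachev–Sarychev method [1, 18] makes the KS equation approximately controllable through a few Fourier modes [12]. Non-Lipschitz feedback has also recovered linearly uncontrollable directions for the Korteweg–de Vries equation [10].

The question addressed here is how far the number of modes in [6] can be reduced in exchange for a nonlinear overshoot. Three results are obtained.

1. **A lower bound for all controllers** (Theorem 3.3). For small $N/L$, the tracking rate at a suitable roll equilibrium is at most $(12+\varepsilon)(2\pi N/L)^2+26/L$. The only condition on the overshoot is that it tend to zero with the initial error. Mode coupling therefore cannot reduce the number of modes to $o(L)$ at any fixed rate.
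2. **An exact law for the zero reference** (Theorem 4.5). For all $L$, $N$, and known constant delays, the attainable pairs of Hölder exponent and decay rate are determined completely. One wavenumber gives every rate. Thus the first result reflects a real difference between tracking and stabilization.
3. **Half of the modes suffice** (Theorem 4.6). If the condition of [6] holds with $2N$ in place of $N$, then $N$ wavenumbers track the whole attractor globally, with every exponent below $1/2$. For large $N$, the value $1/2$ is the supremum on a nonempty interval of rates.

The first result rests on a quadratic obstruction. The method of measuring a sign-definite drift by a negative Sobolev norm is taken from work on small-time controllability [4, 9, 17]; see also [8]. Here the horizon is infinite, and the sign must be established at all temporal frequencies. No smallness of the input is needed. The calculation exploits the Galilean coupling between rolls and mean flow, familiar from [11]. The positive results use the saturation method [1, 18], homogeneous approximation [15], the return method [8], and the shifted Lyapunov functional of [7, 13]. The rate ceiling is not shown to be attained.

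Section 2 states the objectives. Section 3 proves the rate ceiling, and Section 4 constructs the feedback laws. Section 5 evaluates the exact law for the domain simulated in [6], and Section 6 lists the remaining questions.

### Notation

Let $H$ be the space of real zero-mean functions in $L^2(\mathbb R/L\mathbb Z)$, with norm $\|\cdot\|$, and let $V=H\cap H^2_{\rm per}$. Set
$$q_k=\frac{2\pi k}{L},\qquad a(p)=p^4-p^2,\qquad a_k=a(q_k).$$
The space $H_k$ is spanned by $\cos q_lx$ and $\sin q_lx$ for $1\le l\le k$. Its orthogonal projection is $P_k$, and $Q_k=I-P_k$, with $Q_0=I$. A hat denotes the Fourier transform in time. The symbol $*$ denotes convolution of sequences, and $e_j$ is the $j$th coordinate vector.

## 2. Problem Formulation

### 2.1. Delayed Model and Actuation

Fix $N\ge1$ and a known delay $D>0$. The plant is
$$\dot u=\mathcal Au+\mathcal R(u)+f(t),\qquad f(t)=U(t-D)\in H_N,\tag{2.1}$$
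where $\mathcal A=-\partial_x^4-\partial_x^2$ and $\mathcal R(u)=-\frac12(u^2)_x$. The command $U$ is identified with the force it produces.

The following standard facts are used [7, 13, 20]. For data in $H$ and $f\in L^2_{\rm loc}$, there is a unique global solution in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, continuous with respect to the data. At positive times, the free flow maps bounded sets to precompact sets. Its global attractor $\mathscr A$ contains all equilibria and is bounded in every Sobolev space.

Write $u=i\sum_pu_pe^{ipx}$, so that $u$ is real exactly when $u_{-p}=-\overline{u_p}$. In these coordinates, the free equation is
$$\dot u_p=-a(p)u_p+\frac p2\sum_{p'}u_{p'}u_{p-p'}.\tag{2.2}$$

### 2.2. Tracking Dynamics

A reference is a complete free trajectory $v$ in $\mathscr A$. With $\mathcal L_v\varphi=-(v\varphi)_x$, the error $w=u-v$ satisfies
$$\dot w=\mathcal Aw+\mathcal L_vw+\mathcal R(w)+f.\tag{2.3}$$
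The delay line contains $z(t,s)=f(t+s)$ for $0<s<D$. The augmented state $X=(w,z)$ has norm
$$\|X(t)\|^2=\|w(t)\|^2+\|f\|^2_{L^2(t,t+D)}.$$

For any smooth $v$ and any $H$-valued force, the energy estimate for (2.3) is
$$\|w(t)\|\le \exp\Big(\int_0^t\big(\tfrac14+\tfrac12\|v_x\|_\infty\big)\Big)\big(\|w(0)\|+\|f\|_{L^1(0,t)}\big).\tag{2.4}$$
Moreover,
$$\|(\varphi\tilde\varphi)_x\|_{V'}\le C\|\varphi\|\,\|\tilde\varphi\|,\qquad \|e^{t\mathcal A}\|_{\mathcal L(V',H)}\le Ct^{-1/2}\quad(0<t\le1).\tag{2.5}$$
By Duhamel's formula and the singular Gronwall inequality, the second bound also holds for the evolution generated by $\mathcal A+\mathcal L_v$, or by its compression to $Q_kH$.

### 2.3. Control Objectives

The family of references is invariant under time translation. The controller's clock is started at the initial time, which is taken to be $0$.

A pair $(\alpha,\omega)\in(0,1]\times(0,\infty)$ is **attainable** on a family of references if some causal controller gives
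$$\|X(t)\|\le Me^{-\omega t}\big(\|X(0)\|^\alpha+\|X(0)\|\big),\qquad t\ge0,\tag{2.6}$$
for all initial states and all references in the family, with a single constant $M$. As in [6], the controller knows $X(t)$ and the reference on $[t,t+D]$. The estimate sought in [6] is the case $\alpha=1$ on $\mathscr A$.

The lower bound concerns a much weaker property. A rate $\omega$ is **admissible** at a reference if, for every $\delta>0$, each sufficiently small $w(0)$ admits some $f\in L^2_{\rm loc}([0,\infty);H_N)$ such that
$$\|w(t)\|\le\delta e^{-\omega t},\qquad t\ge0.\tag{2.7}$$
It is **admissible with small input** if one can also arrange that
$$\|f\|_{L^2(t,t+D)}\le\delta e^{-\omega t},\qquad t\ge0.\tag{2.8}$$

Neither delay nor causality is imposed in these two definitions. Both properties follow from (2.6), and from any variant of (2.6) whose overshoot tends to zero with $\|X(0)\|$.

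## 3. Quadratic Obstruction and Rate Ceiling

The obstruction occurs at equilibria whose wavelength is close to $2\pi$. Long-wave inputs have no first-order effect on the amplitude of these rolls, and their second-order effect will be shown to have a fixed sign.

### 3.1. Rolls and Their Amplitude Mode

An odd equilibrium $E=i\sum_jE_je^{ijqx}$ corresponds to a real odd sequence satisfying
$$a(jq)E_j=\tfrac{jq}2(E*E)_j.\tag{3.1}$$
Prescribe $E_1=\epsilon$. For $q$ near $1$, the analytic implicit function theorem solves the equations with $j\ge2$ in any polynomially weighted $\ell^2$ space. It gives $E_2=q\epsilon^2/a(2q)+O(\epsilon^4)$, with the remaining coefficients $O(\epsilon^3)$.

After division by $\epsilon$, the equation with $j=1$ determines $q=q(\epsilon)$, since $a'(1)=2$. Setting $\lambda=-a(q)$, one obtains
$$\lambda=\frac{\epsilon^2}{12}+O(\epsilon^4),\qquad E_2=\frac{\epsilon^2}{12}+O(\epsilon^4),\qquad q=1-\frac\lambda2+O(\lambda^2).$$

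On odd functions, the adjoint linearization has a simple eigenvalue $0$ at $\epsilon=0$. Let $-\gamma$ be its analytic continuation:
$$\mathcal A\psi+E\psi_x=-\gamma\psi,\qquad \psi=-i\sum_j\psi_je^{ijqx},\qquad \psi_1=\tfrac12.$$
Put $m=\psi_x=\sum_jm_je^{ijqx}$. The sequence $m_j=jq\psi_j$ is real and even, with $m_0=0$. The eigenvalue equation reads
$$(a(lq)-\gamma)\psi_l=\sum_jm_jE_{j-l}.\tag{3.2}$$

Translation by half a period shows that $\epsilon\mapsto-\epsilon$ fixes $q$ and $\gamma$, multiplies $E_j$ by $(-1)^j$, and multiplies $m_j$ by $(-1)^{j+1}$. Taking $l=2$ in (3.2) gives $m_2=-\epsilon/12+O(\epsilon^3)$. Taking $l=1$ then gives $\lambda+\gamma=\epsilon^2/4+O(\epsilon^4)$. Hence
$$\gamma=2\lambda+O(\lambda^2)=4(1-q)+O((1-q)^2).\tag{3.3}$$
Any function of $\epsilon$ that is analytic and even is also analytic in $\lambda$, and in $q$.

### 3.2. Coercivity of the Long-Wave Response

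For a Bloch number $\kappa$, set $p_j=jq+\kappa$. By (2.2), the linearization at $E$ acts on the coefficients of $e^{ip_jx}$ as
$$(\mathcal Ty)_j=-a(p_j)y_j+p_j(E*y)_j.$$
Let $\mathcal T^\circ$ be its compression to the indices $j\ne0$, and put $h_j=p_jE_j$. For $\xi\in\mathbb R$, define
$$\zeta=-\frac\gamma2+i\xi,\qquad y^\circ=(\zeta-\mathcal T^\circ)^{-1}h,\qquad y=e_0+y^\circ,\qquad \Sigma=\sum_{j,l}m_{j-l}\,y_j\overline{y_l}.$$
Thus $y^\circ$ is the response of the roll to a prescribed long wave, and $\Sigma$ measures the resulting quadratic effect on its amplitude.

**Proposition 3.1.** *Let $\sigma>3$. There is $\epsilon_0>0$ such that, if $0<\epsilon\le\epsilon_0$ and $0<\sigma\kappa^2\le\gamma$, then $\zeta-\mathcal T^\circ$ is invertible for all $\xi\in\mathbb R$, and*
$$\|y^\circ\|_{\ell^2}^2\le\frac{C}{1+\xi^2},\qquad \Sigma\ge\frac{\theta}{1+\xi^2}.\tag{3.4}$$
*The constants $C,\theta>0$ may depend on $\epsilon$ and $\kappa$.*

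*Proof.* **Step 1: symmetries and special values.** The matrix $\mathcal T$ is real, so $\overline{y(\xi)}=y(-\xi)$. Wherever the inverses exist, the formula
$$\Sigma=\sum_{j,l} m_{j-l}\,y_j(\xi)\,y_l(-\xi)$$
extends $\Sigma$ holomorphically in $(\epsilon,\kappa)$. This function is even in $\xi$. The substitutions $y_j\mapsto y_{-j}$ and $y_j\mapsto(-1)^jy_j$ show that it is even in $\kappa$ and odd in $\epsilon$.

Let $\kappa=0$. Multiplying (3.1) by $p_j$ and by $p_j^2$ gives
$$\mathcal Th=0,\qquad \mathcal T(ph)=-p\,(h*h).$$
The first identity gives $y^\circ=h/\zeta$. Pair the second with $(\psi_j)$ and use (3.2). Since $h$ is even, this yields $\sum m_{j-l}h_jh_l=\gamma\sum m_jh_j$. Therefore
$$\Sigma\big|_{\kappa=0}=\frac{2\operatorname{Re}\zeta+\gamma}{|\zeta|^2}\sum_jm_jh_j=0.\tag{3.5}$$

Next put $A_\pm=a(1\pm\kappa)=\pm\kappa(1\pm\kappa)^2(2\pm\kappa)$. For $\xi\neq0$, to first order in $\epsilon$,
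$$y_{\pm1}=\frac{\epsilon(1\pm\kappa)}{i\xi+A_\pm},\qquad \Sigma=\operatorname{Re}(y_1+y_{-1}).$$
Consequently,
$$\frac\Sigma\epsilon\Big|_{\epsilon=0}=\sum_\pm\frac{(1\pm\kappa)A_\pm}{\xi^2+A_\pm^2}=\frac{\kappa^2g_0}{(\xi^2+A_+^2)(\xi^2+A_-^2)},\tag{3.6}$$
where
$$g_0=(14+10\kappa^2)\xi^2-6\kappa^2(1-\kappa^2)^3(4-\kappa^2).$$

**Step 2: small frequencies.** Let $\varrho=|\lambda|+|\kappa|+|\xi|$ be small. The block of $\zeta-\mathcal T^\circ$ with $|j|\ge2$ is invertible, with analytic inverse. Since $a(2)=12$, solving these rows gives, in $\ell^2$,
$$(y_j)_{|j|\ge2}=\frac\epsilon6(y_1e_2+y_{-1}e_{-2})+O\big(|\epsilon|(|\epsilon|+\varrho)\big)(|y_1|+|y_{-1}|)+O(\epsilon^2).\tag{3.7}$$
Substitution into the rows $j=\pm1$ gives $S\,(y_1,y_{-1})^{\sf T}=\epsilon s$. Both $S$ and $s$ are even in $\epsilon$, hence analytic in $(\lambda,\kappa,\xi)$, and
$$S=\begin{pmatrix}i\xi+2\kappa&-\lambda\\-\lambda&i\xi-2\kappa\end{pmatrix}+O(\varrho^2),\qquad s=\binom11+O(\varrho).$$
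Indeed, the diagonal entries consist of $\zeta+a(p_{\pm1})=i\xi\pm2\kappa-2\lambda+O(\varrho^2)$ and the contribution $\epsilon^2/6=2\lambda+O(\lambda^2)$ from (3.7). The off-diagonal entries are $-E_2$ to leading order. Thus
$$d:=\det S=-(\xi^2+4\kappa^2+\lambda^2)+O(\varrho^3)$$
does not vanish for small $\varrho>0$. This proves invertibility in this region.

The sequence $dy$ is analytic in $(\epsilon,\kappa,\xi)$, and $|d|^2=d(\xi)d(-\xi)$ is even in each of these variables. Step 1 therefore gives
$$|d|^2\,\Sigma=\epsilon\kappa^2g,$$
where $g$ is analytic in $(\lambda,\kappa^2,\xi^2)$ near the origin. At $\lambda=0$, one has $d=(i\xi+A_+)(i\xi+A_-)$, so $g=g_0$ by (3.6).

It remains to find the coefficient of $\lambda$ in $g$. Take $\xi=0$ and $\kappa=\lambda/2$. Then
$$d=-2\lambda^2+O(\lambda^3),\qquad y_1=O(\epsilon),\qquad y_{-1}=-\frac{12}\epsilon+O(\epsilon).$$
By (3.7),
$$y=-\frac{12}\epsilon e_{-1}+e_0-2e_{-2}+O(\epsilon).$$
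Since $m_0=0$ and $m_{\pm1}=\frac12+O(\epsilon^2)$, it follows that $\Sigma=12/\epsilon+O(1)$. Hence $g=16\lambda+o(\lambda)$ along this curve. Altogether,
$$g=16\lambda-24\kappa^2+14\xi^2+O\big((\lambda+\kappa^2+\xi^2)^2\big).\tag{3.8}$$

If $\sigma\kappa^2\le\gamma$, then $24\kappa^2\le(48/\sigma)\lambda+O(\lambda^2)$, and $48/\sigma<16$. There are therefore $\xi_0,\epsilon_0>0$ such that $\Sigma>0$ for $|\xi|\le\xi_0$ under the stated assumptions. On this compact interval, (3.4) follows by continuity.

**Step 3: the remaining frequencies.** Fix this $\xi_0$. At $\epsilon=\kappa=0$, the operator $\mathcal T^\circ$ is real and diagonal. For $|\xi|\ge\xi_0$, its resolvent at $i\xi$ has norm at most $1/|\xi|$ and maps $\ell^2$ into its domain with a uniform bound. A Neumann series gives
$$\|(\zeta-\mathcal T^\circ)^{-1}\|\le2/|\xi|$$
on a complex polydisc about $(\epsilon,\kappa)=(0,0)$ that is independent of $|\xi|\ge\xi_0$. On this polydisc,
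$$y^\circ=\frac h\zeta+\frac1\zeta(\zeta-\mathcal T^\circ)^{-1}\mathcal T^\circ h=\frac h\zeta+O(\xi^{-2}).$$
This proves the first bound in (3.4).

Because $m_0=0$ and $\zeta(\xi)^{-1}+\zeta(-\xi)^{-1}=O(\xi^{-2})$, the function $\xi^2\Sigma$ is uniformly bounded. By Step 1, the quotient $\xi^2\Sigma/(\epsilon\kappa^2)$ is holomorphic, and it is uniformly bounded on a smaller polydisc. By (3.6), its value at the origin is $14$ for every $\xi$. After decreasing $\epsilon_0$, Cauchy's estimates give $\Sigma\ge7\epsilon\kappa^2/\xi^2$ for all $|\xi|\ge\xi_0$. ∎

### 3.3. Obstruction for the Nonlinear Equation

Decrease $\epsilon_0$ so that $\gamma<q^2/3$ for $0<\epsilon\le\epsilon_0$.

**Proposition 3.2.** *Let $\sigma>3$, $0<\epsilon\le\epsilon_0$, and $L=2\pi n/q$ with $n$ an integer. Let $v=E$ and $\omega>\gamma$. Assume $\sigma q_K^2\le\gamma$, where either (i) $K=2N$ or (ii) $K=N$.*

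*There is $\delta>0$ such that, for $w(0)=\rho\psi$ with $0<\rho\le\delta$, no input achieves (2.7) in case (i), and no input achieves both (2.7) and (2.8) in case (ii).*

*Proof.* Suppose that such an input exists, with $\delta\le1$. The constants below do not depend on $\delta$, $\rho$, or the input. Since $K/n=q_K/q$, one has $3K<n$.

Set $W=e^{\gamma t/2}w$ for $t\ge0$ and $W=0$ for $t<0$. Define
$$\mathcal Q(W,W')=\int_{\mathbb R}\int_0^L m\,WW'\,dx\,dt.$$
Since $\psi\perp H_N$,
$$\frac d{dt}\big(e^{\gamma t}\langle\psi,w\rangle\big)=\frac12\int_0^L mW^2\,dx.$$
Integrating and using $\omega>\gamma$ gives
$$2\rho\|\psi\|^2+\mathcal Q(W,W)=0.\tag{3.9}$$

**Step 1: decomposition.** Write $W=c+Y$, where $c=P_KW$, and set
$$\nu^2=\|c\|^2_{H^{-1}(\mathbb R;H)}=\frac1{2\pi}\int\frac{\|\hat c(\xi)\|^2}{1+\xi^2}\,d\xi.$$
Split $c=c_1+c_2$, with $c_1=P_NW$ in case (i) and $c_1=0$ in case (ii). In both cases,
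$$Q_K(c_1^2)_x=0,\qquad \|c_2\|_{H^1(\mathbb R;H)}\le C\delta.\tag{3.10}$$
For the second assertion, note that $c_2(0)=0$. In case (i), its equation contains no input, so $\|\dot c_2\|\le C\|W\|$. In case (ii), the additional input term is controlled by (2.8).

Let $\mathcal M=Q_K(\mathcal A+\mathcal L_E)Q_K+\gamma/2$ on $Q_KH$, and let $\delta_{t=0}$ denote the Dirac mass. In distributions on $\mathbb R$,
$$\dot Y=\mathcal MY+Q_K\mathcal L_Ec+e^{-\gamma t/2}(F_1+F_2)+\rho\psi\,\delta_{t=0},$$
where
$$F_1=-\tfrac12Q_K\big(c_2(2c_1+c_2)\big)_x,\qquad F_2=-\tfrac12Q_K\big(Y(2c+Y)\big)_x.$$
The function $F_1$ takes values in $H_{2K}$. Multiplication by an $H^1(\mathbb R)$ function is bounded on $H^{-1}(\mathbb R)$. Thus (3.10), (2.5), and $\sup_t\|W\|\le\delta$ give
$$\|F_1\|_{H^{-1}(\mathbb R;H)}\le C\delta\nu,\qquad \|F_2\|_{L^2(\mathbb R;V')}\le C\delta\|Y\|_{L^2}.\tag{3.11}$$

**Step 2: the linear response.** The operator $\mathcal M$ preserves each class of Fourier indices modulo $n$. The classes with $1\le|k|\le K$ are distinct. On the class of $k$, the projection $Q_K$ removes only the index $k$, and $\mathcal M$ equals $\mathcal T^\circ+\gamma/2$ with $\kappa=q_k$. By Proposition 3.1, it has no imaginary spectrum on these classes.

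Define $Y_1$, supported in these classes, by
$$\hat Y_1=(i\xi-\mathcal M)^{-1}Q_K\mathcal L_E\hat c.$$
On the class of $k$, the coefficients of $\hat c+\hat Y_1$ form the sequence $y$ multiplied by the $k$th coefficient of $\hat c$. Multiplication by $m$ does not mix classes. Plancherel's theorem and (3.4) therefore give, for some $\theta>0$,
$$\|Y_1\|_{L^2}\le C\nu,\qquad \mathcal Q(c+Y_1,c+Y_1)\ge\theta\nu^2.\tag{3.12}$$

**Step 3: the remainder.** The difference $Y_2=Y-Y_1$ satisfies
$$\dot Y_2=\mathcal MY_2+e^{-\gamma t/2}(F_1+F_2)+\rho\psi\,\delta_{t=0}.\tag{3.13}$$
Let $J(t)=\int_{-\infty}^te^{s-t}F_1(s)\,ds$. This function vanishes for $t<0$, takes values in $H_{2K}$, and satisfies $\|J\|_{L^2}=\|F_1\|_{H^{-1}}$. Then $Z=Y_2-e^{-\gamma t/2}J$ solves
$$\dot Z=\mathcal MZ+e^{-\gamma t/2}F+\rho\psi\,\delta_{t=0},\qquad F=F_2+(1+\tfrac\gamma2+\mathcal M)J.$$
Here $F=0$ for $t<0$, and $\|F\|_{L^2(V')}\le C\delta(\nu+\|Y\|_{L^2})$.

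The operator $\mathcal M$ generates an analytic semigroup and has compact resolvent. Split off the finite-dimensional spectral subspace belonging to its imaginary eigenvalues.

On the complementary subspace, the unique $L^2(\mathbb R)$ solution is given by the Green function of the exponential dichotomy. Its norm from $V'$ to $H$ is integrable by (2.5), and its norm on $H$ is square integrable. This component of $Z$ is thus bounded in $L^2$ by $C(\rho+\|F\|_{L^2(V')})$.

The function $Y_1$ has no component in the imaginary spectral subspace. The corresponding component $Z^c$ therefore vanishes for $t<0$ and decays exponentially as $t\to\infty$. Since $e^{t\mathcal M}$ grows at most polynomially on this subspace,
$$Z^c(t)=-\int_t^\infty e^{(t-s)\mathcal M}e^{-\gamma s/2}F^c(s)\,ds,\qquad t>0.$$
This gives $\|Z^c(t)\|\le Ce^{-\gamma t/2}\|F\|_{L^2(V')}$.

Hence $\|Y_2\|_{L^2}\le C(\rho+\delta\nu+\delta\|Y\|_{L^2})$. For small $\delta$, (3.12) then yields
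$$\|Y_2\|_{L^2}\le C(\rho+\delta\nu),\qquad \|Y\|_{L^2}\le C(\rho+\nu).\tag{3.14}$$

**Step 4: the cross term.** Let $\tilde c\in H^1(\mathbb R;H_K)$ solve $\tilde c-\partial_t\tilde c=c$, so that $\|\tilde c\|_{L^2}=\nu$. The function $m\tilde c$ takes values in a fixed finite-dimensional space of smooth functions. Its Fourier indices have modulus at least $n-K>2K$ and are not multiples of $n$. It is therefore orthogonal to both $F_1$ and $\psi$. Testing (3.13) against it gives
$$\mathcal Q(c,Y_2)=\int_{\mathbb R}\big\langle m\tilde c,\ (1+\mathcal M)Y_2+e^{-\gamma t/2}F_2\big\rangle\,dt.$$
Moving $\mathcal M$ to the first factor and using (3.11) and (3.14), one obtains
$$|\mathcal Q(c,Y_2)|\le C\nu(\rho+\delta\nu).$$

Finally,
$$\mathcal Q(W,W)=\mathcal Q(c+Y_1,c+Y_1)+2\mathcal Q(c,Y_2)+\mathcal Q(2Y_1+Y_2,Y_2).$$
The preceding bounds give
$$\mathcal Q(W,W)\ge\theta\nu^2-C(\rho+\nu)(\rho+\delta\nu)\ge-C'\rho^2$$
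for small $\delta$. This contradicts (3.9) when $0<\rho\le\delta$ and $\delta$ is small enough. ∎

### 3.4. The Rate Ceiling

**Theorem 3.3 (Rate ceiling).** *For every $\sigma>3$ there is $\kappa_0>0$, depending only on $\sigma$, such that the following statements hold whenever $q_N=2\pi N/L\le\kappa_0$.*

1. *There is an equilibrium in $\mathscr A$ at which every admissible rate satisfies*
$$\omega\le4\sigma q_N^2+\frac{26}L.$$
2. *There is an equilibrium in $\mathscr A$ at which every rate admissible with small input satisfies*
$$\omega\le\sigma q_N^2+\frac{26}L.$$

*In particular, let $\kappa_0$ correspond to $\sigma=4$. If $\omega>0$ is admissible at every reference and $L\ge52/\omega$, then*
$$N\ge\frac L{2\pi}\min\Big\{\kappa_0,\sqrt{\omega/32}\Big\}.$$

*Proof.* Take $K=2N$ for the first statement and $K=N$ for the second. By (3.3), $\gamma$ is an analytic function of $q$ near $1$, with value $0$ and derivative $-4$ there.

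Let $n$ be the largest integer such that $q_n<1$ and $\gamma(q_n)\ge\sigma q_K^2$. The numbers $q_n$ have spacing $2\pi/L\le\kappa_0$, and $8\pi<26$. For small $\kappa_0$, this integer therefore exists, the corresponding roll has $\epsilon\le\epsilon_0$, and
$$\gamma(q_n)\le\sigma q_K^2+\frac{26}L.$$
Proposition 3.2 excludes every rate above $\gamma(q_n)$. The last assertion follows from the first. ∎

**Remark 3.4.** The constant $3$ is the exact threshold for the sign of the quadratic form. If $\sigma'<3$ and $\gamma\le\sigma'\kappa^2$, then (3.8) gives $\Sigma<0$ at $\xi=0$ for small $\epsilon>0$ and $\kappa$, whereas $\Sigma>0$ at large $|\xi|$. This does not by itself prove that rates below the ceiling are admissible.

## 4. Predictor-Based Hölder Feedback

### 4.1. Sampled Predictor and Global Extension

Mode coupling will be used through the following identity. For $k<j\le2k$, $A\in\mathbb C$, and $\chi\in\mathbb R$, define $g,\tilde g\in H_k$ by
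$$g+i\tilde g=Ae^{iq_kx}+\chi e^{-iq_{j-k}x}.$$
Computing $g^2+\tilde g^2$ gives
$$\mathcal R(g)+\mathcal R(\tilde g)=-\chi\,\partial_x\operatorname{Re}\big(Ae^{iq_jx}\big).\tag{4.1}$$

The next proposition combines two known mechanisms, from [7, 13] and from [12, 18]. Its proof is included to obtain the required uniformity.

**Proposition 4.1.** *Let $\rho>0$ and $0<\vartheta<1$. There is $C$ such that, for every reference and every $\|w(0)\|\ge\rho$, some input with $\|f\|_{L^2(0,D)}\le C$ gives $\|w(D)\|\le\vartheta\|w(0)\|$.*

*Proof.* **Large errors.** Fix $\beta>0$ and set $\mu=2(\beta+1)$. Let $\chi\ge0$ be smooth, with integral $1$ and support in an interval of length at most $2/(\mu L)$. Let $\phi\in H$ satisfy $\phi'=\mu(1-L\chi)$.

For a free solution $u$, translate $\phi$ and $\chi$ by $s(t)$. Put $y=u-\phi$ and choose $\dot s=\frac12\int\chi y$. Then
$$\frac12\frac d{dt}\|y\|^2=-\|y_{xx}\|^2+\|y_x\|^2-\frac\mu2\|y\|^2+\frac{\mu L}2\Big[\int\chi y^2-\Big(\int\chi y\Big)^2\Big]+\langle\mathcal A\phi+\mathcal R(\phi),y\rangle.$$
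The bracket is at most $2\|y_x\|^2/(\mu L)$, and $2\|y_x\|^2\le\|y_{xx}\|^2+\|y\|^2$. The right-hand side is therefore at most $-\beta\|y\|^2+C\|y\|$. Hence
$$\|u(t)\|\le e^{-\beta t}\|u(0)\|+C_\beta.$$
Choose $\beta$ with $e^{-\beta D}\le\vartheta/2$. Since $\mathscr A$ is bounded, the zero input suffices when $\|w(0)\|$ exceeds some $R$.

**Approximate steering.** Write $u\rightsquigarrow u'$ if $u$ can be steered arbitrarily close to $u'$ in arbitrarily short time. This relation is transitive by continuous dependence. Thus
$$\mathcal C=\{g\in H:\ u\rightsquigarrow u+sg\text{ for all }u\in H,\ s\ge0\}$$
is a closed convex cone.

For smooth $u_0$ and $g$, consider on $[0,t_0]$ the functions
$$u_0+\frac t{t_0}g,\qquad u_0+t_0^{-1/2}g+\frac t{t_0}\mathcal R(g).$$
They solve (2.1) with forces $g/t_0$ and $0$, respectively, up to residuals of size $O(t_0^{1/2})$ in $L^1(0,t_0;H)$. Their spatial derivatives are $O(t_0^{1/2})$ in $L^1(0,t_0;L^\infty)$. By (2.4), the true endpoints differ from these approximate endpoints by $o(1)$ as $t_0\to0$. The same estimate extends this conclusion to $u_0\in H$ by density.

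The first limit gives $H_N\subset\mathcal C$. The second gives $\mathcal R(g)\in\mathcal C$ whenever $g$ is smooth and $\pm g\in\mathcal C$: add $t_0^{-1/2}g$, evolve freely, and subtract it again. By (4.1), $H_k\subset\mathcal C$ implies $H_{2k}\subset\mathcal C$. Hence $\mathcal C=H$.

**Intermediate errors.** If $\rho\le\|w(0)\|\le R$, apply no input until $D/2$. The resulting pairs $(u,v)$ lie in a compact subset of $H\times\mathscr A$. For each pair in this set, the relation $u\rightsquigarrow v$ and (2.4) provide an input on $(D/2,D)$ giving $\|w(D)\|<\vartheta\rho$. The same input works on a neighborhood of the pair, so finitely many inputs suffice. ∎

A **rule** assigns an input $\Gamma(v,w)\in L^2(0,D;H_N)$ to a reference state and an error. The associated sampled system applies $\Gamma(v(jD),w(jD))$ on $[jD,(j+1)D)$.

**Proposition 4.2.** *Suppose that, for a family of references, a rule is defined on a bounded neighborhood $\mathscr U$ of $0$ in $H$. Assume that the sampled system preserves $\mathscr U$ at the sampling times and satisfies, uniformly,*
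$$\|w(t)\|+\|f\|_{L^2(t,t+D)}\le Ce^{-\omega t}\|w(0)\|^\alpha,\qquad w(0)\in\mathscr U.\tag{4.2}$$
*Then $(\alpha,\omega)$ is attainable on that family.*

*Proof.* Let $\mathscr U$ contain the ball of radius $\rho$. Outside $\mathscr U$, extend the rule by Proposition 4.1, with $\vartheta=e^{-\omega D}$. Until the sampled error enters $\mathscr U$, the error and the input are bounded by $Ce^{-\omega t}\|w(0)\|$, by (2.4).

If it first enters at step $j\ge1$, then $\rho\le e^{-\omega(j-1)D}\|w(0)\|$. Since $\mathscr U$ is bounded, the subsequent evolution is bounded by
$$Ce^{-\omega(t-jD)}\le C'e^{-\omega t}\|w(0)\|.$$
The sampled system thus satisfies the global estimate.

The delay is compensated with the predictor of [6]. At time $(j-1)D$, $j\ge1$, solve (2.3) over one delay interval, using the force already stored in the delay line. By uniqueness, the result is $w(jD)$. Issue the command $\Gamma(v(jD),w(jD))$ during $[(j-1)D,jD)$.

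The closed loop is uniquely determined step by step and coincides with the sampled system from time $D$ on. On $[0,D]$, (2.4) gives $\|w\|\le C\|X(0)\|$. This proves (2.6). ∎

### 4.2. The Exact Exponent for the Zero Reference

Throughout this subsection, $v=0$. Assign the weight $\operatorname{wt}(k)=\lceil k/N\rceil$ to the index $k\ge1$. For $\delta\le1$ and $j\ge1$,
$$\|Q_{(i-1)N}\varphi\|\le b\,\delta^i\quad(1\le i\le j)\quad\Longrightarrow\quad\|Q_{jN}\mathcal R(\varphi)\|_{V'}\le C_jb^2\delta^{j+1}.\tag{4.3}$$
To see this, split $\varphi$ into its parts $\varphi_i$ of weight $i<j$ and the remainder $\varphi_j=Q_{(j-1)N}\varphi$. A product $\varphi_i\varphi_{i'}$ with $i+i'\le j$ is annihilated by $Q_{jN}\partial_x$. The other products are estimated by (2.5).

**Proposition 4.3.** *Let $\omega>0$ and $a_k<\omega$. If $w(0)=\rho\cos q_kx$ and some input achieves (2.7) with $\delta\le1$, then $|\rho|\le C\delta^{\operatorname{wt}(k)}$. The constant is independent of $\rho$, $\delta$, and the input.*

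*Proof.* Choose $\omega'\in(\max\{a_k,0\},\omega)$ different from every $a_l$. The claim is that
$$\|Q_{jN}w(t)\|\le C_j\delta^{j+1}e^{-\omega't},\qquad j\ge0.$$
The case $j=0$ is the assumption. For $j\ge1$, the equation for $Q_{jN}w$ has no input. By induction and (4.3), its nonlinear term is $O(\delta^{j+1}e^{-\omega't})$ in $V'$.

The modes with $a_l>\omega'$ vanish initially and are estimated by forward integration, using (2.5). The finitely many modes with $a_l<\omega'$ are estimated by integration from $+\infty$. This proves the claim. Now take $j=\operatorname{wt}(k)-1$ and $t=0$. ∎

For the converse, fix $r\ge1$. Retaining only the interactions in (2.2) that preserve weight gives a system for $\mathsf x\in\mathbb C^{rN}$:
$$\dot{\mathsf x}_k=-a_k\mathsf x_k+\mathcal B_k(\mathsf x)+\mathsf g_k,\qquad \mathcal B_k(\mathsf x)=\frac{q_k}2\sum_{\substack{l+l'=k,\ \ l,l'\ge1\\ \operatorname{wt}(l)+\operatorname{wt}(l')=\operatorname{wt}(k)}}\mathsf x_l\mathsf x_{l'}.\tag{4.4}$$
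The input has $\mathsf g_k=0$ for $k>N$. The system is triangular, so its solutions are global and depend polynomially on $\mathsf g$. Let $\mathcal E(\mathsf g)$ be its state at time $D$ when started from $0$.

**Proposition 4.4.** *There is $\mathsf g_*\in L^2(0,D;\mathbb C^N)$ such that $\mathcal E(\mathsf g_*)=0$ and $d\mathcal E(\mathsf g_*)$ is onto.*

*Proof.* Define the cone $\mathcal C$ for (4.4) as in Proposition 4.1. The same two limits, which are elementary for an ordinary differential equation, show that $\mathbb Ce_k\subset\mathcal C$ for $k\le N$, and that $\pm\mathsf x\in\mathcal C$ implies $\mathcal B(\mathsf x)\in\mathcal C$. For $N<k\le rN$ with $k\ne2N$,
$$\mathcal B(se_{k-N}+e_N)+\mathcal B(ise_{k-N}-ie_N)=2q_ks\,e_k,\qquad s\in\mathbb C.$$
If $r\ge2$, then also $\mathcal B(se_N)=\frac12q_{2N}s^2e_{2N}$. Induction gives $\mathcal C=\mathbb C^{rN}$.

A trajectory can wait at the origin, so the states reachable from $0$ at time $D/2$ are dense. Applied to the time-reversed system, the same argument shows that the states that can be steered to $0$ in time $D/2$ are dense.

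Restrict the endpoint map at time $D/2$ to polynomial inputs of degree at most $d$. The Zariski closures of the images form an increasing sequence of irreducible varieties, which must stabilize. By density, the limit is $\mathbb C^{rN}$. For some $d$, the components of the endpoint map are therefore algebraically independent. By the Jacobian criterion, its differential is onto at some input.

The endpoints of such inputs contain an open set. Choose a point of this set that can be steered to $0$ in time $D/2$, and concatenate the two inputs. The flow over the second half is a diffeomorphism, so the differential remains onto. ∎

**Theorem 4.5 (Exact exponent).** *Let $L,D,\omega>0$ and $N\ge1$. Set*
$$k_\omega=\#\{k\ge1:a_k<\omega\},\qquad r=\max\{1,\lceil k_\omega/N\rceil\}.$$
*The pair $(\alpha,\omega)$ is attainable for the zero reference if and only if $\alpha\le1/r$.*

*Proof.* The indices with $a_k<\omega$ are exactly $1,\dots,k_\omega$. If $r\ge2$, apply Proposition 4.3 with $k=k_\omega$ and an initially empty delay line. Attainability then gives $\rho\le C\rho^{\alpha r}$ as $\rho\downarrow0$, so $\alpha r\le1$. For $r=1$, necessity is automatic.

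For sufficiency, put $P=P_{rN}$, $Q=Q_{rN}$, and $a_*=a_{rN+1}\ge\omega$. Then $a_k<a_*$ for $k\le rN$, and $a_k\ge a_*$ for $k>rN$.

**The target set.** Free solutions for which $\|w\|_*:=\sup_te^{a_*t}\|w(t)\|$ is finite are the solutions, with finite norm, of
$$w(t)=e^{t\mathcal A}Qw(0)+\int_0^te^{(t-s)\mathcal A}Q\mathcal R(w)\,ds-\int_t^\infty e^{(t-s)\mathcal A}P\mathcal R(w)\,ds.$$
By (2.5), the integrals define a bounded quadratic map in the norm $\|\cdot\|_*$.

For small $\delta_0$, let $\mathscr S$ be the set of initial states whose free solutions satisfy $\|w\|_*\le\delta_0$. This set is forward invariant, and $\|w\|_*\le2\|w(0)\|$ on it. By the contraction principle, it contains a continuous graph
$$Pw=\mathsf h(Qw),\qquad \|Qw\|\le\delta_0/2,\qquad \|\mathsf h(Qw)\|\le C\|Qw\|^2.$$

**Steering onto the target set.** Let $\Lambda$ be a linear right inverse of $d\mathcal E(\mathsf g_*)$. Write $\|w(0)\|=\varepsilon_1\delta^r$, where $\varepsilon_1\le1$ will be fixed below. For $\beta\in\mathbb C^{rN}$ with $|\beta|\le1$, apply the real force whose coefficients at $q_1,\dots,q_N$ are $\delta(\mathsf g_*+\Lambda\beta)$.

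By (2.4), $\|w\|\le C\delta$ on $[0,D]$. Duhamel's formula and (4.3) then give
$$\|Q_{jN}w(t)\|\le C\delta^{j+1},\qquad 0\le j\le r-1.$$
Set $\mathsf x_k=\delta^{-\operatorname{wt}(k)}w_{q_k}$ for $1\le k\le rN$. In (2.2), the interactions omitted from (4.4) contribute $O(\delta^{\operatorname{wt}(k)+1})$ in total. Thus $\mathsf x$ solves (4.4) up to an error $O(\delta)$, and $\mathsf x(0)=O(\varepsilon_1)$. It follows that
$$\mathsf x(D)=\beta+O(|\beta|^2+\varepsilon_1+\delta).$$

Since $\mathsf h(Qw(D))=O(\delta^{2r})$, the condition $Pw(D)=\mathsf h(Qw(D))$ takes the form $\beta=\Psi(\beta)$, where $\Psi$ is continuous and
$$|\Psi(\beta)|\le C(|\beta|^2+\varepsilon_1+\delta).$$
Choose a small ball for $\beta$, and then fix $\varepsilon_1$ small. For every sufficiently small $\delta$, Brouwer's theorem gives a solution.

Every small error can therefore be steered into $\mathscr S$ at time $D$, with input and trajectory bounded by $C\|w(0)\|^{1/r}$. Let $\mathscr U$ be the union of $\mathscr S$ and a small ball. Use the zero input on $\mathscr S$ and the input just constructed elsewhere in $\mathscr U$. Then (4.2) holds with $\alpha=1/r$, and Proposition 4.2 applies. Smaller exponents follow at once. ∎

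### 4.3. Uniform Tracking with Half of the Modes

Let $C_{\mathscr A}$ be an upper bound for $\frac12\|v_x\|_\infty$ on $\mathscr A$. The design in [6] requires $a_{N+1}>C_{\mathscr A}$.

**Theorem 4.6 (Half of the modes).** *Assume $\eta:=a_{2N+1}-C_{\mathscr A}>0$. For every $D>0$, each pair $(\alpha,\omega)$ with $0<\alpha<1/2$ and $0<\omega<\eta/2$ is attainable on $\mathscr A$. If $\omega>a_{N+1}$, no exponent $\alpha>1/2$ is attainable on $\mathscr A$ at rate $\omega$.*

*Proof.* The last assertion follows from Theorem 4.5, since $0\in\mathscr A$. For the first, fix $0<\eta'<\eta''<\eta$ and $0<\varepsilon<1/2$.

**An auxiliary linear control.** For large $\mu$, the energy estimate for
$$\dot y=(\mathcal A+\mathcal L_v)y-\mu P_{2N}y$$
gives $\|y(D)\|\le e^{-\eta D}\|y(0)\|$. As $v$ and the unit vector $y(0)$ vary, the forces $-\mu P_{2N}y$ remain bounded in $H^1(0,D;H_{2N})$. They therefore form a precompact subset of $L^2$.

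Approximating this subset gives a finite set $\mathcal F\subset C_c^\infty((0,D);H_{2N})$ with the following property. For each $v$ and each unit vector $y(0)$, some $F\in\mathcal F$ yields
$$\dot y=(\mathcal A+\mathcal L_v)y+F,\qquad \|y(D)\|\le e^{-\eta''D}.\tag{4.5}$$
Apply (4.1) with $k=N$, taking for $\chi(t)$ a cutoff equal to $1$ on the support of $F$. This gives a finite decomposition
$$F=F_0+\sum_l\mathcal R(g_l),\qquad F_0,\ g_l\in C_c^\infty((0,D);H_N).$$

**Realization by oscillations.** Let $\rho=\|w(0)\|>0$ be small, and choose $F$ for $y(0)=w(0)/\rho$. Set
$$\Omega=\rho^{-\varepsilon},\qquad G=\sqrt2\sum_{l\ge1}g_l\sin(l\Omega t),\qquad f=\rho F_0+\sqrt\rho\,\dot G.$$
Then $\|f\|_{L^2(0,D)}\le C\rho^{1/2-\varepsilon}$.

Let $\Phi(t,s)$ be the evolution operator of $\mathcal A+\mathcal L_v$. For smooth $g$,
$$\partial_s\big(\Phi(t,s)g(s)\big)=\Phi(t,s)\big(\dot g-(\mathcal A+\mathcal L_v)g\big)(s).$$
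All space and time derivatives of the references are uniformly bounded. This identity can therefore be iterated, with uniform bounds. Define
$$w_1(t)=\int_0^t\Phi(t,s)\dot G\,ds=G(t)+\int_0^t\Phi(t,s)(\mathcal A+\mathcal L_v)G\,ds.$$
One integration by parts gives $w_1=G+O(\Omega^{-1})$ on $[0,D]$. Since each $g_l$ has compact support, repeated integration by parts gives $w_1(D)=O(\Omega^{-k})$ for every $k$.

Write $w=\sqrt\rho\,w_1+\rho w_2$. Then
$$w_2(t)=\Phi(t,0)y(0)+\int_0^t\Phi(t,s)\big[F_0+\mathcal R(w_1+\sqrt\rho\,w_2)\big]\,ds.$$
By (2.5) and a continuity argument, $w_2$ is uniformly bounded for small $\rho$. The nonlinear term therefore equals $\mathcal R(G)+o(1)$ in $V'$.

Now $\mathcal R(G)-\sum_l\mathcal R(g_l)$ is a finite sum of smooth functions multiplied by $\cos(j\Omega t)$ with $j\ge1$. Its contribution to the integral is $O(\Omega^{-1})$. Hence $w_2(D)=y(D)+o(1)$, with $y$ as in (4.5). Taking $k\varepsilon>1/2$ gives, uniformly for small $\rho$,
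$$\|w(D)\|\le e^{-\eta'D}\rho,\qquad \sup_{[0,D]}\|w\|\le C\sqrt\rho.$$

Use the zero input at $w=0$, and iterate this rule on a small ball. Then (4.2) holds with exponent $\frac12-\varepsilon$ and rate $(\frac12-\varepsilon)\eta'$. Choose $\varepsilon$ small and $\eta'$ close to $\eta$, and apply Proposition 4.2. ∎

For fixed $L$, one has $a_{2N+1}/a_{N+1}\to16$ as $N\to\infty$. The interval $a_{N+1}<\omega<\eta/2$ is therefore nonempty for large $N$. On this interval, the supremum of the exponents attainable on $\mathscr A$ is exactly $1/2$.

## 5. Illustration

The simulations in [6] use $L=22$ and $N=2$. For this length,
$$a_3\approx-0.195,\qquad a_4\approx0.398,\qquad a_5\approx2.119,\qquad a_6\approx5.686.$$
Theorem 4.5 gives the following optimal exponents for the zero reference, for every delay.

| Rate | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|
| $0<\omega\le a_4$ | $1/3$ | $1/2$ | $1$ |
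| $a_4<\omega\le a_5$ | $1/4$ | $1/2$ | $1/2$ |
| $a_5<\omega\le a_6$ | $1/5$ | $1/3$ | $1/2$ |

With $N=2$, the unstable third wavenumber is not actuated. This configuration lies outside the hypotheses of the stability theorem in [6], and no controller can satisfy the uniform linear estimate there. The decay reported for one particular reference is consistent with this conclusion. With the same four actuators, the zero reference is globally stabilizable at rate $a_5$ with a square-root overshoot, and no larger exponent is possible at any positive rate.

## 6. Conclusion

A nonlinear overshoot removes the need to actuate every unstable mode when the reference is zero, at a cost in the Hölder exponent that has been determined exactly. For tracking on the whole attractor, it allows the number of modes in the existing predictor design to be halved. It does not allow a reduction to $o(L)$ modes at a fixed rate, because long-wave forcing cannot speed up the recovery of a roll whose amplitude relaxes at a small rate exceeding a constant multiple of $q_N^2$.

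It remains open whether a rate of order $(N/L)^2$ is attainable on the whole attractor, and whether the endpoint $\alpha=1/2$ holds in Theorem 4.6. The constructions assume an exact model and an exactly known delay, and their robustness has not been studied.
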